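# A Short Proof that Sparse Bayesian Learning Minimizes the $\ell_0$-norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian learning (SBL) replaces the search for a sparsest signal representation by the minimization of a smooth function of prior variances. A theorem of Wipf and Rao justifies this replacement: as the noise variance vanishes, the weights produced by the global minimizers approach the minimum $\ell_0$-norm solutions. The published argument combines a theorem on concave minimization over a polytope with an asymptotic expansion at minimizers that themselves vary with the noise. In this paper, we give a short, self-contained proof that uses neither. The inequality $1+ab\le(1+a)e^b$ eliminates the variances from the cost, and $\log(1+x)<x$ shows that the selected basis vectors are independent. The proof covers every signal and every dictionary without parallel columns, a restriction that cannot be removed. It also yields the companion condition for local minima, including its strict inequality.

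## 1 Introduction

Given a dictionary $\Phi\in\mathbb R^{N\times M}$ of rank $N<M$, with columns $\phi_1,\dots,\phi_M$, and a signal $t\in\mathbb R^N$, the basis selection problem is

$$\min_w\|w\|_0,\qquad\text{s.t. } t=\Phi w, \tag{1}$$

where $\|w\|_0$ counts nonzero entries. We write $k$ for the optimal value and $\mathcal W_0$ for the set of solutions. Since (1) is combinatorial, it is usually approached through a surrogate. The $\ell_1$-norm [2] is convex but may have the wrong minimizer, while logarithmic measures [3] follow the $\ell_0$-norm closely but have many local minima.

Wipf and Rao [1] made the case for a third surrogate, the cost function of sparse Bayesian learning [4]. Their main result, Theorem 1 of [1], says that its global minimizers solve (1) in the low-noise limit. They sketch a proof and refer to a technical report [5] for the details. The sketch first imports from [6] the result that local minima occur at variance vectors with at most $N$ nonzero entries. It then expands the cost at such points in terms of the number of nonzero variances. Their Theorem 2 gives a necessary condition for local minima. Later papers adapt the analysis to related models [7, 8].

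Our approach is to count nonzero *weights* instead of nonzero variances. The cost has a lower bound that involves only the weights, so the sizes of the optimal variances never need to be estimated. We first use this bound to prove Theorem 1. We then derive Theorem 2 from a lemma in that proof. Only elementary linear algebra and calculus are assumed.

## 2 The Sparse Bayesian Learning Cost

SBL models the weights as independent centered Gaussians with variances $\gamma_i\ge0$, and adds white Gaussian noise of variance $\varepsilon>0$ to $\Phi w$. With $\Gamma=\operatorname{diag}(\gamma)$, maximizing the marginal likelihood of $t$ amounts to minimizing

$$\mathcal L(\gamma;\varepsilon)=\log\det\Sigma+t^T\Sigma^{-1}t,\qquad \Sigma=\varepsilon I+\Phi\Gamma\Phi^T. \tag{2}$$

The weight estimate is the posterior mean $w=\Gamma\Phi^T\Sigma^{-1}t$. For positive $\gamma$ this equals the expression $(\Phi^T\Phi+\varepsilon\Gamma^{-1})^{-1}\Phi^Tt$ used in [1], which it extends continuously to all $\gamma\ge0$.

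Put $u=\Sigma^{-1}t$ and $z_i=\phi_i^Tu$. Expanding $\Sigma u$ and $u^T\Sigma u$ gives

$$w_i=\gamma_iz_i,\qquad t-\Phi w=\varepsilon u,\qquad t^T\Sigma^{-1}t=\frac{\|t-\Phi w\|^2}{\varepsilon}+\sum_i\gamma_iz_i^2. \tag{3}$$

The last identity is standard [4] and underlies the weight-space view of SBL in [9, 10].

A zero column has no effect on (2) and receives zero weight both in $w$ and in $\mathcal W_0$, so we discard such columns. Then $\mathcal L(\cdot\,;\varepsilon)$ attains its minimum, because it is continuous and $\det\Sigma\ge\varepsilon^{N-1}\gamma_i\|\phi_i\|^2$ for every $i$.

We call $\phi_i$ *active* if $\gamma_i>0$. A subscript $J$ denotes restriction to an index set $J$. Since there are finitely many index sets, we may fix $c>0$ such that

$$\Phi_J^T\Phi_J\succeq cI\quad\text{whenever the columns of }\Phi_J\text{ are linearly independent.} \tag{4}$$

## 3 $\ell_0$-norm Minimization via a Log-Sum Bound

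By (3), $w$ is never exactly feasible when $\varepsilon>0$ and $t\neq0$. The connection between (1) and (2) is therefore a statement about limits.

**Theorem 1.** Suppose that no two columns of $\Phi$ are parallel. For any $t$, let $\mathcal W(\varepsilon)$ be the set of weight estimates $w$ given by the global minimizers of $\mathcal L(\cdot\,;\varepsilon)$. Then

$$\lim_{\varepsilon\to0}\ \sup_{w\in\mathcal W(\varepsilon)}\operatorname{dist}(w,\mathcal W_0)=0.$$

We allow $k=N$, and (1) may have several solutions. For $N\ge2$, the hypothesis follows from the unique representation property (URP) adopted in the introduction of [1], which requires every $N$ columns to be independent. The theorem is printed in [1] without a hypothesis of this kind, but Section 3.2 shows that it fails for every dictionary that ours excludes.

### 3.1 The Proof

We begin by eliminating the variances.

**Lemma 1.** For every $\gamma\ge0$, every $\varepsilon>0$ and every set $J$ of independent columns,

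$$\mathcal L(\gamma;\varepsilon)-N\log\varepsilon\ \ge\ \frac{\|t-\Phi w\|^2}{\varepsilon}+\sum_{i\in J}\log\Big(1+\frac{c\,w_i^2}{\varepsilon}\Big). \tag{5}$$

*Proof*: The determinant is monotone on positive definite matrices, and $\det(I+AB)=\det(I+BA)$. Dropping the columns outside $J$ and using (4), we get

$$\det(\Sigma/\varepsilon)\ \ge\ \det\big(I+\Gamma_J^{1/2}\Phi_J^T\Phi_J\Gamma_J^{1/2}/\varepsilon\big)\ \ge\ \prod_{i\in J}(1+c\gamma_i/\varepsilon).$$

Take logarithms and add the last identity in (3). For each $i\in J$, apply $\log(1+a)+b\ge\log(1+ab)$ with $a=c\gamma_i/\varepsilon$ and $b=\gamma_iz_i^2$, so that $ab=cw_i^2/\varepsilon$. This scalar inequality holds because $1+ab\le(1+a)(1+b)\le(1+a)e^b$. ∎

Next we show that, at a minimizer, $J$ may be taken to be the whole active set. The idea of varying $\gamma$ while $u$ stays fixed comes from [6].

**Lemma 2.** Let $\gamma$ be a local minimizer of $\mathcal L(\cdot\,;\varepsilon)$, where $\varepsilon\ge0$ and $\Sigma\succ0$.

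(a) Let $d\in\mathbb R^M$ satisfy $d_i\ge0$ wherever $\gamma_i=0$, and put $\Delta=\sum_id_i\phi_i\phi_i^T$. If $\Delta u=0$ and $\Delta\ne0$, then $\operatorname{tr}(\Sigma^{-1}\Delta)>0$.

(b) If no two columns of $\Phi$ are parallel, the active columns are independent.

*Proof*: (a) For small $s>0$ we have $\gamma+sd\ge0$, $\Sigma+s\Delta\succ0$ and $(\Sigma+s\Delta)u=t$. The second term of (2) therefore keeps the value $t^Tu$. The eigenvalues $\lambda_j$ of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ are real and not all zero, so

$$0\le\mathcal L(\gamma+sd;\varepsilon)-\mathcal L(\gamma;\varepsilon)=\sum_j\log(1+s\lambda_j)<s\sum_j\lambda_j=s\operatorname{tr}(\Sigma^{-1}\Delta).$$

(b) Otherwise, let $K$ be a minimal dependent set of active columns. The vectors $z_i\phi_i$, $i\in K$, are also dependent, so some $d\ne0$ supported on $K$ has $\Delta u=\sum_id_iz_i\phi_i=0$. Choose distinct $j,l\in K$ with $d_j\ne0$. The columns in $K\setminus\{l\}$ are independent, so some $y$ has $\phi_j^Ty=1$ and is orthogonal to the rest of them. Then

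$$\Delta y=d_j\phi_j+d_l(\phi_l^Ty)\phi_l\ne0,$$

since $\phi_j$ and $\phi_l$ are not parallel. Thus (a) applies to both $d$ and $-d$, a contradiction. ∎

*Proof of Theorem 1*: Let $\gamma^0$ be the indicator vector of the support of a solution of (1). The matrix $A=\Phi\operatorname{diag}(\gamma^0)\Phi^T$ has rank at most $k$, and its range contains $t$. Diagonalizing $A$ shows that, for $\varepsilon\le1$,

$$\mathcal L(\gamma^0;\varepsilon)-N\log\varepsilon\ \le\ k\log(1+\|A\|/\varepsilon)+t^TA^\dagger t\ \le\ k\log(1/\varepsilon)+C,$$

where $A^\dagger$ is the pseudo-inverse and $C$ does not depend on $\varepsilon$. A global minimizer costs no more than $\gamma^0$. Hence Lemma 1 gives, for each $w\in\mathcal W(\varepsilon)$ and each independent $J$,

$$\frac{\|t-\Phi w\|^2}{\varepsilon}+\sum_{i\in J}\log\Big(1+\frac{c\,w_i^2}{\varepsilon}\Big)\ \le\ k\log\frac1\varepsilon+C. \tag{6}$$

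By Lemma 2(b) we may take $J$ to be the active set, outside which $w$ vanishes.

Now take any sequence $\varepsilon\to0$ and any corresponding $w\in\mathcal W(\varepsilon)$. All terms on the left of (6) are nonnegative, so $\Phi w\to t$. Since $c\|w\|^2\le\|\Phi w\|^2$, the sequence is bounded. Let $w^*$ be the limit of any convergent subsequence. Then $\Phi w^*=t$, and each nonzero entry of $w^*$ contributes $\log(1/\varepsilon)+O(1)$ to the left of (6) along that subsequence. There can be at most $k$ such entries, so $w^*\in\mathcal W_0$. ∎

### 3.2 Necessity of the Hypothesis

Suppose that $\phi_1=\alpha t$ and $\phi_2=\beta t$ for a unit vector $t$, which we take as the signal. If $\lambda$ is the largest eigenvalue of $\Sigma$, then

$$\mathcal L(\gamma;\varepsilon)\ge(N-1)\log\varepsilon+\log\lambda+1/\lambda\ge(N-1)\log\varepsilon+1.$$

For $\varepsilon<1$, equality holds when $\alpha^2\gamma_1=\beta^2\gamma_2=(1-\varepsilon)/2$ and all other variances vanish. The resulting weights tend to $(\frac1{2\alpha},\frac1{2\beta},0,\dots,0)$, although $k=1$. Theorem 1 therefore covers exactly those dictionaries for which its conclusion holds for every signal.

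### 3.3 The Sparsity Profile at Positive Noise

The sketch in [1] also says that the optimal variances have the same support as a solution of (1). Our proof did not need this fact, but it can be recovered afterwards, together with a rate.

**Corollary 1.** In the setting of Theorem 1, there is a constant $C'$ with the following property. For all sufficiently small $\varepsilon$ and every global minimizer $\gamma$, some $w^*\in\mathcal W_0$ satisfies

$$\operatorname{supp}\gamma=\operatorname{supp}w=\operatorname{supp}w^*,\qquad\|w-w^*\|\le C'\varepsilon.$$

*Proof*: It suffices to show that every sequence of minimizers with $\varepsilon\to0$ has a subsequence on which the supports agree and $\|w-w^*\|=O(\varepsilon)$. Pass to one with a fixed active set $S$ and with $w\to w^*\in\mathcal W_0$. Put $T=\operatorname{supp}w^*\subseteq S$ and $G=\Phi_S^T\Phi_S\succeq cI$.

For $i\in S$, the equation $\partial\mathcal L/\partial\gamma_i=0$ reads $z_i^2=\phi_i^T\Sigma^{-1}\phi_i$. From $\Sigma\Phi_S=\Phi_S(\varepsilon I+\Gamma_SG)$ we get $\Phi_S^T\Sigma^{-1}\Phi_S=(\Gamma_S+\varepsilon G^{-1})^{-1}$. Thus $(\gamma_i+\varepsilon/c)^{-1}\le z_i^2\le\gamma_i^{-1}$, that is,

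$$1-\varepsilon z_i^2/c\ \le\ w_iz_i\ \le\ 1\qquad(i\in S). \tag{7}$$

The upper bound shows that $z_T$ is bounded. Since $\Phi(w^*-w)=\varepsilon u$, we have $\|w^*-w\|\le\varepsilon\|u\|/\sqrt c$. Using $w_iz_i\ge0$ for $i\notin T$,

$$\varepsilon\|u\|^2=\sum_{i\in S}z_i(w_i^*-w_i)\le\|z_T\|\,\|w^*-w\|\le\varepsilon\|z_T\|\,\|u\|/\sqrt c.$$

Hence $u$ and $z$ are bounded, and $\|w-w^*\|=O(\varepsilon)$. The lower bound in (7) now keeps every $w_i$ with $i\in S$ away from zero, so $S=T$. ∎

## 4 Consequences for Local Minima

We turn to the noiseless cost $\mathcal L(\gamma;0)$, defined wherever $\Phi\Gamma\Phi^T$ is nonsingular. The second theorem of [1] is Lemma 2(a) for one choice of $d$.

### 4.1 A Strict Necessary Condition

**Theorem 2.** Suppose that no two columns of $\Phi$ are parallel. Let $\gamma$ be a local minimizer of $\mathcal L(\cdot\,;0)$ whose active columns form an invertible $N\times N$ matrix $\widetilde\Phi$, and put $\widetilde w=\widetilde\Phi^{-1}t$. Then $\widetilde w$ has no zero entry, and for each inactive column $x=\widetilde\Phi\widetilde v$,

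$$\sum_{i\ne j}\frac{\widetilde v_i\widetilde v_j}{\widetilde w_i\widetilde w_j}<0. \tag{8}$$

This includes all URP dictionaries with $N\ge2$. For $N=1$ the sum is empty and (8) cannot hold.

*Proof*: As a function of the active variances, the cost is $\sum_i(\log\gamma_i+\widetilde w_i^2/\gamma_i)$ plus a constant. Hence $\widetilde w_i^2=\gamma_i>0$. Put $P=\widetilde\Phi\operatorname{diag}(\widetilde w)$, $r_i=\widetilde v_i/\widetilde w_i$ and $\rho=\sum_ir_i$. Then $\Sigma=PP^T$, $x=Pr$, and $P^Tu$ is the all-ones vector.

Let $d$ equal $1$ at $x$, $-\rho r_i\widetilde w_i^2$ at the $i$-th active column, and $0$ elsewhere. Then

$$\Delta=PEP^T,\qquad E=rr^T-\rho\operatorname{diag}(r).$$

The rows of $E$ sum to zero, so $\Delta u=0$. Since $x$ is parallel to no active column, $r$ has at least two nonzero entries, and so $E$ has a nonzero off-diagonal entry. Lemma 2(a) gives

$$0<\operatorname{tr}(\Sigma^{-1}\Delta)=\operatorname{tr}E=\sum_ir_i^2-\rho^2=-\sum_{i\ne j}r_ir_j.\qquad∎$$

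### 4.2 An Interpretation by Pivoting

Along $\gamma+sd$, the weight of $x$ becomes $s\rho$ and the other weights become $\widetilde w-s\rho\widetilde v$. For $\rho\ne0$, this is the start of a pivot that brings $x$ into the basis. The cost is strictly concave along this path, so even a zero initial slope leads downhill.

This is what gives the strict sign in (8). The derivative test in [1] by itself gives only "$\le0$". For example, take $N=3$, $\Phi=[\,I\ \ x\,]$, $x=(2,2,-1)^T$ and $t=(1,1,1)^T$. The URP holds, and the entire gradient vanishes at $\gamma=(1,1,1,0)$, as does the sum in (8). The proof above shows that this point is not a local minimum.

## 5 Comparison with Earlier Proofs

We compare with the sketch in [1] and with the polytope argument of [6] as presented in [8]. We have not seen the report [5] or the treatment in Wipf's thesis [11].

The first stage of the earlier proof constructs a polytope on which $t^T\Sigma^{-1}t$ is constant. It then uses concavity of the log-determinant to reach an extreme point, and identifies the extreme points as sparse. To conclude that *every* minimizer is sparse, one must also exclude directions along which the cost is flat, such as the one in Section 3.2. Lemma 2 keeps the idea of freezing $u$, but replaces the polytope by a single line and settles the flat directions as well.

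The second stage uses the expansion $\mathcal L=(N-\|\gamma\|_0)\log\varepsilon+O(1)$. Its remainder is not uniform over sparse $\gamma$. For instance, raising a zero entry of $\gamma^0$ to $\varepsilon$ increases $\|\gamma\|_0$ but changes the cost by only $O(1)$. Applying the expansion to minimizers therefore requires control of their nonzero entries as $\varepsilon\to0$. Lemma 1 removes this task, because it holds for all $\gamma$ with one constant.

Two later results have a narrower scope. The global minimum theorem of [7] assumes $k<(N+1)/2$ in the case of a single signal. The brief argument in [8], following [6], assumes $k<N$ and shows that the noiseless cost diverges to $-\infty$ at a sparsest support. The same divergence occurs at every representation with fewer than $N$ terms, so that argument does not single out $\mathcal W_0$.

Our trial point $\gamma^0$ is taken from this earlier work. The use of a log-sum to count nonzero entries is also familiar [3, 12], and the logarithmic form of the SBL penalty for orthonormal dictionaries appears in [9]. The step that we have not found elsewhere is the bound (5) for general dictionaries.

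## 6 Discussion

The proof shows how little the global result depends on the structure of local minima. If $\Phi$ has the URP and $k<N$, even Lemma 2 can be omitted. In (6), let $J$ index $k+1$ entries of $w$ of largest magnitude, and let $m$ be the least of these magnitudes. Then

$$(cm^2/\varepsilon)^{k+1}\le e^C\varepsilon^{-k},\qquad\text{so}\qquad(cm^2)^{k+1}\le e^C\varepsilon\to0.$$

Together with $\Phi w\to t$, this gives $\Phi_Jw_J\to t$. By (4), $w$ is bounded, and all its limit points are feasible with at most $k$ nonzero entries. In this regime, Lemma 1 and one trial point are the whole proof, and they apply equally to any $\gamma$ whose cost is within a fixed constant of the minimum. Lemma 2 serves only to reach signals with $k=N$ and dictionaries without the URP.
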